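# Algebraic and Transcendental Growth of Min-Entropy Leakage in Binary Hidden Markov Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Markov chain of secret bits observed through a memoryless binary channel, with all transition and channel probabilities positive and algebraic, we determine exactly when the min-entropy leakage rate is the logarithm of a transcendental number. For these systems the rate can therefore be compared exactly with any rational threshold. We also show that the rate is non-differentiable on a dense subset of an explicit open set of parameters.

## 1 Introduction

Min-entropy leakage [13] measures how much the outputs of a system help an adversary who has one guess at its secrets. Chothia and Kawamoto [6, Section 6] consider this measure for systems that never terminate and keep acquiring secrets, and they observe that it can decrease over time. A natural summary of such a system is its *leakage rate* $R$, the number of bits leaked per step. Some related rates can be read off from the eigenvalues of a finite matrix. An example is the Rényi entropy rate of a hidden Markov model, for each integer order at least 2 [3].

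We ask whether the leakage rate can be calculated in this way. If the probabilities of a system are algebraic, is $2^R$ algebraic?

We answer this for a binary Markov chain of secrets with transition matrix $T$, observed through a memoryless binary channel $W$, where all entries are positive. Label the observables so that $\det W\ge0$, and put
$$a=\frac{T_{11}W_{11}}{T_{00}W_{01}},\qquad b=\frac{T_{00}W_{00}}{T_{11}W_{10}},\qquad c=\frac{T_{00}T_{11}}{T_{01}T_{10}}.$$
When the entries are algebraic, we prove (Theorem 1) that $2^R$ is transcendental if and only if
$$a>1,\qquad b>1,\qquad c\ge ab,\qquad \ln a/\ln b\notin\mathbb Q. \tag{$*$}$$
This happens, for instance, if the secret flips with probability $1/4$ at each step, and the secrets 0 and 1 produce the output 1 with probabilities $1/2$ and $3/4$. We also prove (Theorem 2) that $R$ is non-differentiable on a dense subset of the region $a>1$, $b>1$, $c>ab$. The mutual information rate is analytic there, by a theorem of Han and Marcus [8].

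Among earlier work on such systems, Chen and Kiefer [5] show that the total variation distance of two rational labelled Markov chains can be irrational. This distance determines the leakage of a single uniform secret bit. Allahverdyan and Galstyan [1] find phase transitions in the optimal guess when $T$ and $W$ are symmetric. In that case $a=b$, so $(*)$ fails. The renewal structure of the optimal guess for two-state models, and its description by a random walk, are known [10, 14].

The closest transcendence results concern Hecke–Mahler series [4, 11] and the transcendental dynamical degree of Bell, Diller and Jonsson [2]. As in [2], we write a growth rate as the root of a series governed by an irrational rotation, and we use an optimality property to show that approximations to the series are not exact. However, our coefficients count lattice paths in a strip, and our equation is quadratic in four series. We handle this with a Liouville inequality for analytic functions (Lemma 4.1). Its proof adapts the dimension count of Mahler's method [11]. Its hypothesis on heights appears in work of Corvaja and Zannier [7], but our points need not be $S$-units.

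## 2 Preliminaries

A *system* is a pair $(T,W)$ of stochastic matrices, indexed by $\{0,1\}$, with positive entries and $\det W\ge0$. Thus $ab\ge1$. Let $\tau$ be the smallest entry of $T$ and $W$. Given any initial distribution $\pi$, the first $n$ secrets $X^{(n)}$ and observables $Y^{(n)}$ have the joint distribution
$$P^{(n)}[x,y]=\pi_{x_1}W_{x_1y_1}\prod_{k=2}^nT_{x_{k-1}x_k}W_{x_ky_k}.$$

- The a priori vulnerability is $V(X^{(n)})=\max_x\sum_yP^{(n)}[x,y]$.
- The a posteriori vulnerability is $V(X^{(n)}|Y^{(n)})=\sum_y\max_xP^{(n)}[x,y]$.
- The leakage rate is $R=\lim_n\frac1n\log_2\big(V(X^{(n)}|Y^{(n)})/V(X^{(n)})\big)$.

For $m\in\mathbb R_{\ge0}^2$ and $y\in\{0,1\}$, the Viterbi update $m\circ y$ is given by
$$(m\circ y)_j=\max_i m_iT_{ij}W_{jy}.$$
We extend it to words letter by letter. Write $\|m\|$ for the maximum norm, $e_0,e_1$ for the unit vectors, $|w|$ for the length of a word $w$, and $|w|_1$ for its number of ones. Put
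$$S_n(m)=\sum_{|w|=n}\|m\circ w\|,\qquad s_n=S_n(\mathbf 1),\qquad \mathbf 1=(1,1).$$

**Lemma 2.1** *There is $\rho\in(0,1]$ with $\tau s_n\le\rho^n\le s_n$ for all $n$. The leakage rate exists, and*
$$2^R=\rho/\sigma,\qquad\text{where }\ \sigma=\max\big(T_{00},\,T_{11},\,\sqrt{T_{01}T_{10}}\big).$$
*Moreover, there is a monotone, positively homogeneous function $f$ on $\mathbb R^2_{\ge0}$ with*
$$\tau\|m\|\le f(m)\le\|m\|/\tau,\qquad \rho f(m)=f(m\circ0)+f(m\circ1). \tag{1}$$

*Proof:* We have $\tau\|m\|(\mathbf 1\circ y)\le m\circ y\le\|m\|(\mathbf 1\circ y)$. Hence $\tau\|m\|s_n\le S_n(m)\le\|m\|s_n$, and so $\tau s_ks_n\le s_{k+n}\le s_ks_n$. Fekete's lemma, applied to $s_n$ and to $\tau s_n$, gives $\rho>0$ with $\tau s_n\le\rho^n\le s_n$. Thus
$$\tau\|m\|\le\rho^{-n}S_n(m)\le\|m\|/\tau. \tag{2}$$

The a posteriori vulnerability equals $\sum_yS_{n-1}((\pi_0W_{0y},\pi_1W_{1y}))$, so it is within constant factors of $\rho^n$. In particular $\rho\le1$. Decomposing a sequence of secrets into cycles of length one and two shows that $V(X^{(n)})$ is within constant factors of $\sigma^n$.

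Finally, let $f(m)$ be a fixed Banach limit of $\rho^{-n}S_n(m)$. Then (1) follows from (2) and $S_{n+1}(m)=S_n(m\circ0)+S_n(m\circ1)$. □

## 3 Calculating the Leakage Rate Using a Finite Matrix

In this section we treat the systems for which $(*)$ fails. We describe the direction of a vector $m\ne0$ by
$$\zeta(m)=\ln\frac{m_1T_{11}}{m_0T_{01}}\in[-\infty,\infty].$$
The definition of the update gives the following rule.

**(P)** In the maximum defining $(m\circ y)_1$, the term $i=1$ is the larger if $\zeta(m)>0$, and the term $i=0$ is the larger if $\zeta(m)<0$. They are equal if $\zeta(m)=0$. The same holds for $(m\circ y)_0$, with the threshold $\ln c$ in place of $0$.

Put $\lambda_1=\ln a$ and $\lambda_0=-\ln b$. Let $\chi(t)=\max(t,0)-\max(t-\ln c,0)$, extended to $\pm\infty$ by continuity. Then
$$\zeta(m\circ y)=\chi(\zeta(m))+\lambda_y. \tag{3}$$
If $c\ge1$, then $\chi(t)$ is the point of $[0,\ln c]$ nearest to $t$.

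**Lemma 3.1** *If $(*)$ fails, the vectors $e_0\circ w$ have only finitely many directions.*

*Proof:* By (3), it suffices to show that $t=\chi(\zeta(e_0\circ w))$ takes finitely many values. These values lie in the interval with endpoints $0$ and $\ln c$. Each is reached from an endpoint by a sequence of *free moves* that stay in the interval. The free moves are $t\mapsto t+\lambda_y$ if $c\ge1$, and $t\mapsto\ln c-\lambda_y-t$ if $c<1$.

If $c<1$, two consecutive free moves translate $t$ by $0$ or $\pm\ln ab$. So the values form a bounded subset of finitely many cosets of $\mathbb Z\ln ab$, and this set is finite.

Let $c\ge1$. If $\lambda_0\lambda_1\ge0$, then no two free moves have opposite directions, so a sequence contains boundedly many nonzero moves. Otherwise $a>1$ and $b>1$, because $ab\ge1$. If $\ln a/\ln b$ is rational, the moves generate a discrete group, and again there are finitely many values.

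In the remaining case $\ln a/\ln b$ is irrational and $c<ab$. Modulo $\ln ab$, both free moves are the same irrational rotation. The orbit of each endpoint is dense, so it leaves the arc $[0,\ln c]$. Hence sequences of free moves from the endpoints have bounded length. □

**Lemma 3.2** *Suppose that $T,W$ have algebraic entries and the vectors $e_0\circ w$ have finitely many directions. Then $\rho$ is algebraic and can be calculated exactly.*

*Proof:* Enumerate the normalised vectors $(e_0\circ w)/\|e_0\circ w\|$ by breadth-first search. For two of them, $m$ and $m'$, let $M[m,m']$ be the sum of $\|m\circ y\|$ over those $y$ for which $m\circ y$ is parallel to $m'$. The row sums of $M^n$ are the numbers $S_n(m)$. By (2), $\rho$ is the spectral radius of $M$. □

## 4 Transcendence in the Remaining Case

This section shows that $2^R$ is transcendental for algebraic systems satisfying $(*)$. We compare the optimal adversary with a sequence of slightly worse ones. If $\rho$ were algebraic, their losses would be too small to be nonzero.

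### 4.1 Useful Lemmas

We use four classical facts. The first two can be found in [15]. We write $\operatorname{ht}$ for the absolute logarithmic Weil height, and $\mathbb K\subset\mathbb C$ denotes a number field.

**Proposition 1** (Gelfond–Schneider) *If $u>1$ is algebraic and $\theta$ is a real algebraic irrational, then $u^\theta$ is transcendental.*

**Proposition 2** *Every nonzero $u\in\mathbb K$ satisfies $\ln|u|\ge-[\mathbb K:\mathbb Q]\operatorname{ht}(u)$. If an integer polynomial $F$ has degree at most $D_i$ in its $i$-th variable, and the absolute values of its coefficients sum to at most $H\ge1$, then for algebraic $u_i$,*
$$\operatorname{ht}(F(u_1,\dots,u_N))\le\ln H+\sum_iD_i\operatorname{ht}(u_i).$$

Let $\mathcal O$ be the ring of power series in $N$ variables that have coefficients in $\mathbb K$ and converge near $0\in\mathbb C^N$. Let $\mathfrak m$ be the ideal generated by the variables. The next proposition combines Rückert's basis theorem with the Hilbert–Samuel dimension theorem [12]. The basis theorem holds over $\mathbb K$ because Weierstrass division preserves the field of coefficients.

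**Proposition 3** *The ring $\mathcal O$ is Noetherian and local, with maximal ideal $\mathfrak m$. For a proper ideal $\mathfrak b$ and large $D$, the number $\dim_{\mathbb K}\mathcal O/(\mathfrak b+\mathfrak m^D)$ is a polynomial in $D$ whose degree is the Krull dimension of $\mathcal O/\mathfrak b$.*

The last fact concerns continued fractions [9].

**Proposition 4** *Let $\theta=[0;d_1,d_2,\dots]$ be irrational, with convergents $p_n/q_n$, and put $\eta_n=q_n\theta-p_n$. The $\eta_n$ alternate in sign and decrease to $0$ in absolute value. For $n\ge2$,*
$$|\eta_{n-1}/\eta_n|=[d_{n+1};d_{n+2},\dots],\qquad q_n\le(d_n+1)q_{n-1},$$
*and $|k\theta-h|\ge|\eta_{n-1}|$ for all integer pairs $(k,h)\ne(0,0)$ with $|k|<q_n$. If two of the ratios $|\eta_{n-1}/\eta_n|$ coincide, then $\theta$ is quadratic.*

The following lemma extends the first inequality of Proposition 2 to values of power series at points near the origin.

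**Lemma 4.1** *Let $g\in\mathcal O$, $\gamma>0$ and $Q_n\to\infty$. Let $\mathbf u_n\in\mathbb K^N$ satisfy $\|\mathbf u_n\|\le e^{-\gamma Q_n}$ and have coordinates of height $O(Q_n)$. If $Q_n^{-1}\ln|g(\mathbf u_n)|\to-\infty$, where $\ln0=-\infty$, then $g(\mathbf u_n)=0$ for all large $n$.*

*Proof:* Otherwise, pass to a subsequence on which $g(\mathbf u_n)\ne0$. Fix a non-principal ultrafilter on its indices; "almost all" will refer to this ultrafilter. For $F\in\mathcal O$, let $\nu(F)\in[0,\infty]$ be the ultralimit of $-Q_n^{-1}\ln|F(\mathbf u_n)|$. Then
$$\nu(FF')=\nu(F)+\nu(F'),\qquad\nu(F+F')\ge\min(\nu(F),\nu(F')),$$
and $\nu\ge\gamma D$ on $\mathfrak m^D$. So $\mathfrak p=\{F:\nu(F)=\infty\}$ is a prime ideal, and it contains $g$.

Let $F$ be a polynomial over $\mathbb K$ of degree at most $D$. Apply Proposition 2, treating the coefficients of $F$ as extra variables. We find that either $F(\mathbf u_n)=0$ for almost all $n$, or $\nu(F)\le CD$, where $C$ does not depend on $F$ or $D$.

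Let $\mathfrak a\subseteq\mathfrak p$ be the ideal of $\mathcal O$ generated by the polynomials in $\mathfrak p$. By this alternative, every element of $\mathfrak a$ vanishes at $\mathbf u_n$ for almost all $n$.

For $D\ge1$, let $E_D$ be the image in $\mathcal O/\mathfrak p$ of the polynomials of degree at most $D$. This space maps onto $\mathcal O/(\mathfrak a+\mathfrak m^{D+1})$. For an integer $C'>C/\gamma$, it also maps injectively into $\mathcal O/(\mathfrak p+\mathfrak m^{C'D})$. Indeed, a polynomial of degree at most $D$ in $\mathfrak p+\mathfrak m^{C'D}$ has $\nu>CD$, and so lies in $\mathfrak p$. Hence
$$\dim_{\mathbb K}\mathcal O/(\mathfrak a+\mathfrak m^{D+1})\le\dim_{\mathbb K}E_D\le\dim_{\mathbb K}\mathcal O/(\mathfrak p+\mathfrak m^{C'D}).$$

By Proposition 3, the Krull dimension of $\mathcal O/\mathfrak a$ is at most that of $\mathcal O/\mathfrak p$. So $\mathfrak p$ is a minimal prime over $\mathfrak a$, and $g$ is nilpotent in the localisation of $\mathcal O/\mathfrak a$ at $\mathfrak p$. That is, $Fg^k\in\mathfrak a$ for some $F\notin\mathfrak p$ and $k\ge1$. For almost all $n$ we then have $F(\mathbf u_n)\ne0$ and $F(\mathbf u_n)g(\mathbf u_n)^k=0$, a contradiction. □

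### 4.2 Guessing the Secrets by Sequential Tests

In this subsection and the next we assume $(*)$ and that $T,W$ have algebraic entries. Put
$$\theta=\frac{\ln b}{\ln ab}\in(0,1),\qquad\kappa=\frac{\ln c}{\ln ab}\ge1.$$
Since $\theta$ is irrational and $(ab)^\theta=b$, Proposition 1 shows that $\theta$ is transcendental.

For a nonempty word $w$, define
$$P_{ij}(w)=\frac{T_{ij}}{T_{jj}}\prod_{k=1}^{|w|}T_{jj}W_{jw_k}.$$
This is the probability that, after the secret $i$, the next $|w|$ secrets all equal $j$ and produce $w$. We have
$$P_{ij}(w)\le(e_i\circ w)_j,\qquad\frac{P_{i1}(w)}{P_{i0}(w)}=\frac{T_{i1}T_{00}}{T_{i0}T_{11}}\,(ab)^{|w|_1-|w|\theta}. \tag{4}$$

A *schedule* is a real sequence $\Theta$ with $\Theta_0=0$ and $\theta/2\le\Theta_{k+1}-\Theta_k\le(1+\theta)/2$. For $i\in\{0,1\}$, the *position* of a word $w$ is $i\kappa+|w|_1-\Theta_{|w|}$. Consider the words whose proper prefixes all have positions in $[0,\kappa]$. Let $D_{i0}(\Theta)$ consist of those with position below $0$, and $D_{i1}(\Theta)$ of those with position above $\kappa$. The union of these two sets is prefix-free.

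These sets describe an adversary who, having last guessed $i$, reads a word in some $D_{ij}(\Theta)$ and guesses $j$ for that whole stretch. Define a $2\times2$ matrix by
$$K_{ij}(\Theta)=\sum_{w\in D_{ij}(\Theta)}\rho^{-|w|}P_{ij}(w).$$

Fix an integer $r_0$ with $(r_0-2)(1-\theta)/2>\kappa$. Call a word *tame* if it does not contain $r_0$ consecutive ones. Each letter 1 raises the position by at least $(1-\theta)/2$. So a word is tame whenever its nonempty proper prefixes have positions in $[0,\kappa]$.

By (1), the numbers
$$\mu_i(w)=\rho^{-|w|}f(e_i\circ w)/f(e_i)$$
are the prefix probabilities of a probability measure on infinite words.

**Lemma 4.2** *Under $\mu_i$, almost every infinite word has a prefix that is not tame. There are $C,\gamma_0>0$ such that, for all $i,j$ and $k\ge1$,*
$$\sum_{w\text{ tame},\ |w|\ge k}\rho^{-|w|}P_{ij}(w)\le Ce^{-\gamma_0k}.$$

*Proof:* By (1), $f(m\circ y)\ge\tau^3\|m\|\ge\tau^4f(m)$. As $\rho\le1$, each letter has conditional probability at least $\tau^4$ under $\mu_i$. So the tame words of length $k$ have total probability at most $(1-\tau^{4r_0})^{\lfloor k/r_0\rfloor}$. Finally, (1) and (4) give $\rho^{-|w|}P_{ij}(w)\le\tau^{-2}\mu_i(w)$. □

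**Lemma 4.3** *The schedule $\Theta^*_k=k\theta$ satisfies $\det(I-K(\Theta^*))=0$. If $\Theta$ is a schedule for which $\Theta_k-k\theta$ is unbounded, then $\det(I-K(\Theta))\ne0$.*

*Proof:* Put $\phi_j=f(e_j)>0$. By (4) and the monotonicity of $f$,
$$\rho^{-|w|}P_{ij}(w)\phi_j\le\phi_i\mu_i(w). \tag{5}$$
Summing over the prefix-free set $D_{i0}\cup D_{i1}$ gives $K(\Theta)\phi\le\phi$ for every schedule.

Consider $\Theta^*$. Let $w$ be a nonempty word whose proper prefixes have positions in $[0,\kappa]$. Induction using (P) and (3) shows that $m=e_i\circ w$ equals $(P_{i0}(w),P_{i1}(w))$, and that $\zeta(m)/\ln ab$ is the position of $w$.

If $w\in D_{ij}(\Theta^*)$, then (P) gives $m\circ y=(m_je_j)\circ y$ for both $y$. Hence $f(m)=m_j\phi_j$ by (1), and (5) is an equality. By Lemma 4.2, $\mu_i$-almost every infinite word has a prefix in $D_{i0}\cup D_{i1}$. Therefore $K(\Theta^*)\phi=\phi$.

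Now suppose that $\Theta_k-k\theta$ is unbounded above, and fix $i$. Since $\kappa\ge1$, from any position in $[0,\kappa]$ at least one letter leads to a position in $[0,\kappa]$. So there are words of every length $k$ that never leave this interval. Appending boundedly many zeros to such a word gives $w\in D_{i0}(\Theta)$ with
$$|w|_1-|w|\theta=\Theta_k-k\theta+O(1).$$
By (4) we can choose $k$ so that $P_{i0}(w)<\tau^2P_{i1}(w)$. Then
$$P_{i0}(w)\phi_0<\tau P_{i1}(w)\le f(e_i\circ w),$$
so (5) is strict for this word. If $\Theta_k-k\theta$ is unbounded below, append ones instead and use $D_{i1}(\Theta)$.

Thus $K(\Theta)\phi<\phi$ in both coordinates, and the spectral radius of $K(\Theta)$ is less than 1. □

### 4.3 Approximating the Optimal Schedule

Next we build schedules that imitate $\Theta^*$ for a long time and then drift away from it. They all follow one pattern $\omega$, at larger and larger scales. We use the notation of Proposition 4.

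**Lemma 4.4** *There are a finite set $\mathcal A$, a sequence $\omega=(\omega_r)_{r\ge0}$ in $\mathcal A$, a constant $\gamma_1>0$ and an infinite set of indices $n$ with the following property. For each such $n$ and each $t\in\mathcal A$ there are integers $k_{n,t},h_{n,t}$ and a real number $\xi_{n,t}$ such that:*

*(i) $\gamma_1q_n\le k_{n,t}\le q_n$, and both $\xi_{n,t}$ and $k_{n,t}\theta-h_{n,t}$ tend to $0$ as $n\to\infty$.*

*(ii) Put $k'_r=\sum_{s<r}k_{n,\omega_s}$ and $h'_r=\sum_{s<r}h_{n,\omega_s}$. Then $\Theta^{(n)}_0=0$ and*
$$\Theta^{(n)}_{k'_r+k}=h'_r+\xi_{n,\omega_r}+k\theta\qquad(1\le k\le k_{n,\omega_r}) \tag{6}$$
*define a schedule, and $\Theta^{(n)}_k-k\theta$ is unbounded in $k$.*

*(iii) For all $i,j$, the sets $D_{ij}(\Theta^{(n)})$ and $D_{ij}(\Theta^*)$ contain the same words of length at most $L_n$, where $L_n/q_n\to\infty$.*

*Proof:* **Blocks.** Fix $n\ge2$ and divide time into blocks as follows. Start from $(k_0,h_0)=(0,0)$, and call $\xi_r=k_r\theta-h_r$ the *phase* of block $r$.

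- If $|\xi_r|<|\eta_{n-1}|$, the block is *long*, and $(k_{r+1},h_{r+1})=(k_r,h_r)+(q_n,p_n)$.
- Otherwise it is *short*, and $(k_{r+1},h_{r+1})=(k_r,h_r)+(q_{n-1},p_{n-1})$.

Since $\eta_n$ and $\eta_{n-1}$ have opposite signs, all phases lie in $J_n=(\eta_n-\eta_{n-1})\cdot[0,1)$. The first $d_{n+1}$ blocks are long. If $N_r$ of the first $r$ blocks are short, then
$$k_r\theta-h_r=(\eta_n-\eta_{n-1})(r\psi_n-N_r),\qquad\psi_n=\frac1{1+|\eta_{n-1}/\eta_n|}. \tag{7}$$
Thus $|N_r-r\psi_n|\le1$. The numbers $\psi_n$ are pairwise distinct, because $\theta$ is not quadratic.

**Types.** Cut $J_n$ at the points
$$h-k\theta-s\qquad(h\in\mathbb Z,\ 1\le k\le q_n,\ s\in\{-\kappa,0,\kappa\}).$$
For fixed $s$ these points are at least $|\eta_{n-1}|$ apart, while $J_n$ has length less than $2|\eta_{n-1}|$. So $J_n$ contains at most six cut points. These points and the remaining intervals form at most 13 *cells*, which we number.

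The *type* of a block records whether it is long or short, and the number of the cell containing its phase. Let $\omega^{(n)}$ be the sequence of types. It takes values in a fixed set of 26 elements.

**The pattern.** If $d_n$ does not tend to infinity, restrict $n$ to an infinite set on which $d_n$ is bounded. In either case, pass by compactness to a subsequence on which $\omega^{(n)}$ converges termwise to some $\omega$, and $\psi_n$ converges to some $\psi$. After discarding at most one index, $\psi_n\ne\psi$.

Let $\mathcal A$ be the set of types in $\omega$. For large $n$, each $t\in\mathcal A$ occurs in $\omega^{(n)}$. Let $(k_{n,t},h_{n,t})$ be $(q_n,p_n)$ or $(q_{n-1},p_{n-1})$ according as $t$ is long or short. Let $\xi_{n,t}$ be any point of its cell.

**Proof of (i).** If $d_n\to\infty$, then $\omega$ contains only long types. Otherwise $q_n/q_{n-1}$ is bounded on our subsequence. This gives $\gamma_1$. The two limits follow from $\eta_n\to0$.

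**Proof of (ii).** By (i), the increments of $\Theta^{(n)}$ tend uniformly to $\theta$, so it is a schedule for large $n$. Let $N'_r$ count the short types among the first $r$ terms of $\omega$. Taking limits gives $|N'_r-r\psi|\le1$. As in (7),
$$k'_r\theta-h'_r=(\eta_n-\eta_{n-1})(r\psi_n-N'_r).$$
This is unbounded in $r$, because $\psi_n\ne\psi$. By (6), $\Theta^{(n)}_k-k\theta$ is unbounded as well.

**Proof of (iii).** The sequences $\omega^{(n)}$ and $\omega$ share their first $M_n$ terms, where $M_n\to\infty$. For $r<M_n$ we have $(k_r,h_r)=(k'_r,h'_r)$ and
$$\Theta^*_{k_r+k}=h_r+\xi_r+k\theta,$$
with $\xi_r$ in the same cell as $\xi_{n,\omega_r}$. So within these blocks $|w|_1-\Theta_{|w|}$ compares with $-\kappa$, $0$ and $\kappa$ in the same way for both schedules. These comparisons determine the sets $D_{ij}$. We may therefore take $L_n=\gamma_1M_nq_n$. □

### 4.4 Classification of the Leakage Rates

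We now combine the lemmas.

**Theorem 1** *Let $T,W$ be $2\times2$ stochastic matrices with positive algebraic entries and $\det W\ge0$. Then $2^R$ is transcendental if $(*)$ holds, and algebraic otherwise.*

*Proof:* As $\sigma$ is algebraic, it suffices to prove the statement for $\rho$. If $(*)$ fails, apply Lemmas 3.1 and 3.2.

Suppose that $(*)$ holds and that $\rho$ is algebraic. Let $\mathbb K$ be generated by $\rho$ and the entries of $T,W$. Take the schedules of Lemma 4.4, and put $\Delta_n=\det(I-K(\Theta^{(n)}))$. By Lemmas 4.2 and 4.4(iii), the matrices $K(\Theta^{(n)})$ and $K(\Theta^*)$ differ by $O(e^{-\gamma_0L_n})$. So Lemma 4.3 gives
$$\Delta_n\ne0,\qquad q_n^{-1}\ln|\Delta_n|\to-\infty. \tag{8}$$
We will express all the $\Delta_n$ through a single power series.

Let $E=\{l\in\mathbb Z:|l|\le\kappa+1\}$. Suppose that a word $w$ of length $k'_r$ has not left $[0,\kappa]$ under $\Theta^{(n)}$. For large $n$, Lemma 4.4(i) shows that its *offset* $l=|w|_1-h'_r$ lies in $E$. If $t=\omega_r$ and $1\le|v|\le k_{n,t}$, the position of $wv$ is
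$$z(v)=i\kappa+l+|v|_1-\xi_{n,t}-|v|\theta.$$
For any $i,j\in\{0,1\}$, $t\in\mathcal A$ and $l,l'\in E$, we use this formula to define two sums of the weights $\rho^{-|v|}P_{jj}(v)$.

- $A^{ij}_t[l,l']$ is the sum over the words $v$ of length $k_{n,t}$ such that $l+|v|_1-h_{n,t}=l'$ and $z\in[0,\kappa]$ on all nonempty prefixes.
- $B^{ij}_t[l]$ is the sum over the words $v$ with $1\le|v|\le k_{n,t}$ such that $z\in[0,\kappa]$ on all nonempty proper prefixes, and $z(v)<0$ (if $j=0$) or $z(v)>\kappa$ (if $j=1$).

The weights are multiplicative under concatenation. Splitting each word of $D_{ij}(\Theta^{(n)})$ at the times $k'_r$ therefore gives
$$K_{ij}(\Theta^{(n)})=\frac{T_{ij}}{T_{jj}}\sum_{r\ge0}\big(A^{ij}_{\omega_0}\cdots A^{ij}_{\omega_{r-1}}B^{ij}_{\omega_r}\big)[0]. \tag{9}$$

Regard the entries of all the $A^{ij}_t$ and $B^{ij}_t$ as variables. The right side of (9) is then a power series $\mathcal K_{ij}(A,B)$ over $\mathbb K$ that does not depend on $n$. It converges near $0$, since the $r$-th term of the sum consists of $(\#E)^r$ monomials of degree $r+1$. With one more variable $\varepsilon$, define
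$$g(\varepsilon,A,B)=\det(\varepsilon I-\mathcal K(A,B)).$$
Let $A_n,B_n$ be the values of the sums at index $n$, and put $\mathbf u_n=(2^{-q_n},A_n,2^{-q_n}B_n)$. Since $\mathcal K$ is linear in $B$,
$$g(\mathbf u_n)=4^{-q_n}\Delta_n.$$

All words counted in $A_n$ and $B_n$ are tame. By Lemma 4.2, the entries of $B_n$ are bounded and those of $A_n$ are $O(e^{-\gamma_0\gamma_1q_n})$. Hence $\|\mathbf u_n\|\le e^{-\gamma q_n}$ for some $\gamma>0$ and all large $n$.

Each entry of $A_n$ or $B_n$ is an integer polynomial in the four numbers $T_{jj}W_{jy}/\rho\in\mathbb K$. Its degree is at most $q_n$, and its coefficients are nonnegative with sum at most $2^{q_n+1}$. By Proposition 2, the coordinates of $\mathbf u_n$ have height $O(q_n)$.

By the limit in (8), Lemma 4.1 applies with $Q_n=q_n$. It gives $\Delta_n=0$ for large $n$, contradicting the first part of (8). □

Numerical approximation alone cannot detect that a rate equals a threshold. Theorem 1 removes this obstacle.

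**Corollary 1** *Given $T,W$ as in Theorem 1 and a rational number $r$, it is decidable which of $R<r$, $R=r$ and $R>r$ holds.*

*Proof:* We must compare $\rho$ with the algebraic number $2^r\sigma$. Run two procedures in parallel: the search of Lemma 3.2, and the calculation of the bounds $(\tau s_n)^{1/n}\le\rho\le s_n^{1/n}$. If $(*)$ fails, the search terminates and gives $\rho$ exactly. If $(*)$ holds, then $\rho\ne2^r\sigma$, so the bounds eventually exclude $2^r\sigma$. □

## 5 Non-Differentiability of the Leakage Rate

In this section the probabilities are arbitrary positive reals, and we regard $R$ as a function of $(T_{00},T_{11},W_{00},W_{11})\in(0,1)^4$. Let $\Omega$ be the open set on which $a>1$, $b>1$ and $c>ab$. Define $\theta$ and $\kappa$ as in Section 4.2.

**Theorem 2** *The rate $R$ is non-differentiable at every point of $\Omega$ where $\ln a/\ln b$ is rational and $T_{00}\ne T_{11}$. These points are dense in $\Omega$.*

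*Proof:* The product $ab$ does not depend on $T$, so $\theta$ is strictly decreasing in $T_{11}$. This gives density. Fix a point $u$ as in the statement, and write $\theta=p/q$. Near $u$ the function $\sigma=\max(T_{00},T_{11})$ is smooth, so it suffices to consider $\ln\rho$.

For $x,w\in\{0,1\}^n$, put $x_0=0$ and give $x$ the weight $\prod_kT_{x_{k-1}x_k}W_{x_kw_k}$. The largest weight is $\|e_0\circ w\|$. We first find a word that forces a tie between heaviest sequences.

Let $v$ be the word of length $q$ whose prefix of length $k$ has $\lceil k\theta\rceil$ ones. Choose $s$ with $s\min(\theta,1-\theta)>\kappa$, and put $G=0^sv1^s$. Suppose that $G$ occurs within the first $n-1$ letters of $w$. By (3), $\zeta<0$ after $0^s$ and $\zeta>\ln c$ after $1^s$. By (P), every heaviest sequence has the secret 0 at the first of these times and the secret 1 at the second.

Now start from $e_0$ and read $v1^s$. Since $0\le\lceil k\theta\rceil-k\theta<1<\kappa$, we have $\zeta\ge0$ after every letter. By (P), $1^{q+s}$ is therefore a heaviest way to pass from the secret 0 to the secret 1. The ratio of its weight to that of $0^q1^s$ is $e^\Lambda$, where
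$$\Lambda=p\ln a-(q-p)\ln b.$$
At $u$ we have $\Lambda=0$, so both choices are heaviest.

Divide the first $n-1$ times into consecutive windows of length $|G|$, ignoring any remainder. Let $C(w)$ count the windows in which $w$ reads $G$. Take a heaviest sequence at $u$. Obtain $x^+(w)$ from it by using $1^{q+s}$ in all these windows, and $x^-(w)$ by using $0^q1^s$. Both are heaviest at $u$. At any parameter $u'$, the ratio of their weights is $e^{C(w)\Lambda(u')}$.

Draw $w$ with probability $\|e_0\circ w\|/S_n(e_0)$, calculated at $u$. Changing one letter changes this probability by a factor of at most $1/\tau$. So each window reads $G$ with probability at least $(\tau/2)^{|G|}$, and $\liminf_n\mathbb E\,C(w)/n>0$. Jensen's inequality gives
$$\frac1n\ln\frac{S_n(e_0)\text{ at }u'}{S_n(e_0)\text{ at }u}\ \ge\ \frac1n\,\mathbb E\ln\frac{\text{weight of }x^\pm(w)\text{ at }u'}{\text{weight of }x^\pm(w)\text{ at }u}.$$

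The right side is a linear combination of the changes in the eight numbers $\ln T_{ij}$ and $\ln W_{jy}$. Its coefficients lie in $[0,1]$ and do not depend on $u'$. Pass to a subsequence on which these coefficients and $\mathbb E\,C(w)/n$ converge. We obtain smooth functions $F^\pm$ and a constant $\delta>0$ with
$$\ln\rho(u')-\ln\rho(u)\ge F^\pm(u'),\qquad F^\pm(u)=0,\qquad F^+-F^-=\delta\Lambda.$$
If $\ln\rho$ were differentiable at $u$, its gradient would equal the gradients of both $F^+$ and $F^-$. This is impossible, since $\partial\Lambda/\partial T_{11}=q/T_{11}\ne0$. □

Thus no continuously differentiable formula gives $R$ on any nonempty open subset of $\Omega$. At the points of Theorem 2, the ordinary delta method is also unavailable for turning estimates of $T$ and $W$ into a confidence interval for $R$.

## 6 Comparison of the Two Cases

One family of systems exhibits both cases of Theorem 1. Let $\varepsilon\in(0,1)$ be algebraic, and take
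$$T=\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad W=\begin{pmatrix}1/2&1/2\\ 1/4&3/4\end{pmatrix}.$$
Here $a=3/2$, $b=2$ and $c=(1-\varepsilon)^2/\varepsilon^2$. Hence $2^R$ is transcendental exactly when $\varepsilon\le1/(1+\sqrt3)\approx0.366$.

For $\varepsilon=2/5$, the quantity $e^{\chi(\zeta)}$ takes only the values $1$, $9/8$, $3/2$, $27/16$ and $9/4$, and Lemma 3.2 calculates the rate exactly. For $\varepsilon=1/3$ or $\varepsilon=1/4$, the number $2^R$ is not an eigenvalue of any finite matrix with algebraic entries.

Our proof uses the fact that, with two observables, a sequential test has boundedly many possible positions at each time. This can fail with three or more observables, and we leave the classification of those systems open.
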